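\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pO}{\partial\Omega}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Proof}{\noindent\textbf{Proof.} }
\newcommand{\EndProof}{\hfill$\Box$\medskip}

\begin{document}
\begin{frontmatter}

\title{Regional boundary controllability of time fractional diffusion on
convex analytic domains: two boundary actuators suffice except on balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
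This paper gives the sharp bound on the number of boundary actuators needed to
steer approximately the boundary trace of a Riemann--Liouville diffusion of
order $\alpha\in(0,1]$ on a bounded convex domain of $\mathbf{R}^d$ with real
analytic boundary. The actuators are Neumann fluxes with fixed $L^2$ profiles,
which may be spread over the whole boundary. The usual rank condition asks for
as many actuators as the supremum of the eigenvalue multiplicities, which can
be infinite. We prove that a generic pair controls the whole boundary, unless
the domain is a ball and $d\geq3$. In that case no finite number does. One
actuator cannot control the whole boundary if the domain has a symmetry of
order greater than two. Along the way we show that, among these domains and for
$d\ge3$, only balls carry a nonzero smooth boundary function whose images under
all Neumann-to-Dirichlet maps span a finite dimensional space.
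\end{abstract}
\end{frontmatter}

\section{Introduction}

Regional analysis asks that a distributed system reach its target only on a
part of the domain or of its boundary. For parabolic systems the boundary
version was developed by Zerrik, Boutoulout and El Jai \cite{ZBE}, within the
theory of actuators of \cite{EP}. Ge, Chen and Kou \cite{GCK} carried it over
to sub-diffusion with a Riemann--Liouville time derivative, and semilinear
systems have been treated since \cite{TET}. Theorem 3.1 of \cite{GCK} states
that $p$ actuators are strategic for a boundary region $\Gamma$ exactly when
$p\ge\sup_jr_j$ and certain $p\times r_j$ matrices have rank $r_j$, where the
$r_j$ are the eigenvalue multiplicities. This is the classical condition for
controlling the whole state \cite{Sakawa}. It is sufficient for the trace, but
on some domains no finite suite of actuators satisfies it.

In the example and the simulation of \cite{GCK}, the actuator lies on the
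boundary, as the target does. We ask how far the number $\sup_jr_j$ can be
lowered for such actuators. For Neumann actuators with $L^2(\pO)$ profiles, on
a bounded convex domain $\Omega\subset\mathbf{R}^d$ with real analytic
boundary, we prove the following.
\begin{itemize}
\item A generic pair is strategic for every $\Gamma$, including $\Gamma=\pO$,
unless $\Omega$ is a ball and $d\ge3$.
\item No single actuator is strategic for $\pO$ if $\Omega$ has a symmetry of
order greater than two.
\item No finite suite is strategic for the boundary of a ball if $d\ge3$.
\end{itemize}
Thus the rank condition is not necessary in this setting. On a nonspherical
ellipsoid of revolution in $\mathbf{R}^4$ it would require infinitely many
actuators, while the true number is two. The two lower bounds are elementary,
and the main work is the first statement.

Earlier results of this kind concern the whole state. They use controls that
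vary freely in space and time \cite{Fujishiro}, or they assume a generic domain
\cite{Boulard}. Here the domain is fixed and nothing is assumed about its
spectrum. On the spectral side, Han, Hassell, Hezari and Zelditch \cite{HHHZ}
proved that the boundary traces of eigenfunctions are asymptotically complete,
and Lemma \ref{local} is a resolvent form of their expansion. Our difficulty is
that two actuators give access to only two traces from each eigenspace.
Berenstein and Yang \cite{BY} showed that only balls have infinitely many
Neumann eigenfunctions that are constant on a connected boundary. Theorem
\ref{rigid} is a relative of this, with an arbitrary finite dimensional space
in place of the constants. Other characterizations of balls through the
Dirichlet-to-Neumann map are given in \cite{GKLP,Speciel}. We use Baire's
theorem as in the theory of cyclic vectors \cite{GS}, and the operator
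$\Lambda$ of Section \ref{s4} is an averaged operator in the spirit of
\cite{Weinstein}.

Section \ref{s2} sets up the problem, states the main theorem and proves the
lower bounds. Strategic pairs are found in Section \ref{s3} when the width of
$\Omega$ is not constant. Section \ref{s4} reduces the case of constant width
to a rigidity theorem, which is proved in Section \ref{s5}.

\section{Regional boundary controllability by boundary actuators}\label{s2}

\subsection{Problem statement}

Throughout, $\Omega\subset\mathbf{R}^d$, $d\ge2$, is a bounded convex domain
with real analytic boundary, outer normal $\nu$ and trace operator $\gamma$.
We write $H^s=H^s(\pO)$ with norm $\|\cdot\|_s$, and
$\langle f,h\rangle=\int_{\pO}fh$. Function spaces are complex, but profiles,
controls and targets are real. Let $X$ be the space of real functions in
$L^2(\pO)$. For $\alpha\in(0,1]$, $b>0$ and $g_1,\dots,g_p\in X$, consider
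\begin{equation}\label{system}
\left\{\begin{array}{ll}
{}_0D_t^\alpha z=\Delta z&\mbox{in }\Omega\times(0,b],\\
\partial_\nu z=\sum_{i=1}^pg_i(x)u_i(t)&\mbox{on }\pO\times(0,b],\\
\lim\limits_{t\to0^+}{}_0I_t^{1-\alpha}z=z_0\in H^1(\Omega),
\end{array}\right.
\end{equation}
where ${}_0I_t^{1-\alpha}$ is the Riemann--Liouville integral and
${}_0D_t^\alpha=\frac{d}{dt}\,{}_0I_t^{1-\alpha}$.

Let $0=\lambda_0<\lambda_1<\cdots$ be the Neumann eigenvalues of $-\Delta$,
with real $L^2(\Omega)$-orthonormal eigenfunctions $\xi_{jl}$,
$1\le l\le r_j$. The trace theorem gives
\begin{equation}\label{bessel}
\sum_{j,l}\frac{|\langle g,\gamma\xi_{jl}\rangle|^2}{1+\lambda_j}
\le C\|g\|_{-1/2}^2 .
\end{equation}
Put $e_j(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda_jt^\alpha)$, where
$E_{\alpha,\alpha}$ is the Mittag-Leffler function. Then $e_j\ge0$, and its
Laplace transform is $(s^\alpha+\lambda_j)^{-1}$. The mild solution of
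\eqref{system} is
\begin{equation}\label{mild}
z(b,u)=z(b,0)+\sum_{i,j,l}\Big(\int_0^be_j(t)u_i(b-t)\,dt\Big)
\langle g_i,\gamma\xi_{jl}\rangle\,\xi_{jl}.
\end{equation}
We take $u\in L^\infty(0,b;\mathbf{R}^p)$, so that the series converges in
$H^1(\Omega)$. Nothing below changes if all $L^2$ controls for which
\eqref{mild} is defined and converges in $H^1(\Omega)$ are admitted.

\subsection{Definition and characterizations}

Let $\Gamma\subseteq\pO$ be open and nonempty. Let $p_\Gamma$ be restriction to
$\Gamma$, and give $H^{1/2}(\Gamma)=p_\Gamma H^{1/2}$ the quotient norm.

\begin{definition}
The suite $(g_1,\dots,g_p)$ is $\Gamma$-strategic if the traces
$p_\Gamma\gamma z(b,u)$ are dense among the real functions in
$H^{1/2}(\Gamma)$.
\end{definition}

A $\pO$-strategic suite is $\Gamma$-strategic for every $\Gamma$. Define
\[
M_jg=\sum_{l=1}^{r_j}\langle g,\gamma\xi_{jl}\rangle\gamma\xi_{jl},\qquad
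\cR(g)=\mbox{closure in $H^{1/2}$ of }\mathrm{span}\{M_jg:j\ge0\}.
\]
The operators $M_j$ are real, symmetric and of finite rank.

\begin{proposition}\label{char}
The suite is $\pO$-strategic if and only if $\cR(g_1)+\dots+\cR(g_p)$ is dense
in $H^{1/2}$. In particular this does not depend on $\alpha$, $b$ or $z_0$.
\end{proposition}
\Proof We use the standard argument of \cite{SY}. A functional $h\in H^{-1/2}$
annihilates all the traces $\gamma(z(b,u)-z(b,0))$ if and only if
$\sum_je_j(t)\langle M_jg_i,h\rangle=0$ on $(0,b)$ for each $i$. We have
$|E_{\alpha,\alpha}(-z)|\le C/(1+|z|)$ for $|\arg z|\le\pi/4$
\cite[Theorem 1.6]{Podlubny}. By \eqref{bessel} the series is therefore
analytic in $t>0$, so it vanishes for all $t>0$. Its Laplace transform gives
$\sum_j\langle M_jg_i,h\rangle/(s^\alpha+\lambda_j)=0$ for $s>0$. Taking
residues in the variable $s^\alpha$, we get $\langle M_jg_i,h\rangle=0$ for all
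$i,j$. The converse is clear, and the Hahn--Banach theorem finishes the proof.
\EndProof

For $k^2\notin\{\lambda_j\}$, let $U_g$ solve $(\Delta+k^2)U_g=0$ in $\Omega$
with $\partial_\nu U_g=g$. The Neumann-to-Dirichlet map $M(k)g=\gamma U_g$
satisfies
\begin{equation}\label{ntd}
M(k)g=\sum_j\frac{M_jg}{\lambda_j-k^2}\in\cR(g),\qquad
\|M(k)g\|_{1/2}\le C\sup_j\frac{1+\lambda_j}{|\lambda_j-k^2|}\,\|g\|_0 .
\end{equation}

\begin{theorem}\label{main}
Let $\Omega\subset\mathbf{R}^d$, $d\geq2$, be bounded and convex with real
analytic boundary, and let $\alpha\in(0,1]$ and $b>0$.

$(1)$ If $\Omega$ is not a ball, or if $d=2$, the $\pO$-strategic pairs form a
dense $G_\delta$ subset of $X\times X$.

$(2)$ If $\Omega$ is invariant under an isometry $\varrho$ with
$\varrho^2\neq\mathrm{Id}$, no single actuator is $\pO$-strategic.

$(3)$ If $\Omega$ is a ball and $d\ge3$, no finite suite is $\pO$-strategic.
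\end{theorem}

For real $v\in H^{1/2}$ and $\eta>0$, let $O(v,\eta)$ be the set of pairs in
$X\times X$ for which the $H^{1/2}$-distance from $v$ to $\cR(g_1)+\cR(g_2)$ is
less than $\eta$. It is open, because each $M_j$ is continuous. By Baire's
theorem, part (1) follows once we show that
\begin{equation}\label{goal}
O(v,\eta)\mbox{ is dense, for all $\eta>0$ and a dense set of real }
v\in H^{1/2}.
\end{equation}

\subsection{Examples and lower bounds}

\noindent\textbf{Proof of Theorem \ref{main}(2).} Composition with $\varrho$ is
an orthogonal operator on $X$ that commutes with each $M_j$. Since $M_j$ is
symmetric,
$\langle M_jg,g\circ\varrho\rangle=\langle M_jg,g\circ\varrho^{-1}\rangle$.
Hence $h=g\circ\varrho-g\circ\varrho^{-1}$ annihilates $\cR(g)$. If $h\ne0$, we
are done. If $h=0$, every element of $\cR(g)$ is invariant under $\varrho^2$,
and again $\cR(g)$ is not dense.
\EndProof

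\noindent\textbf{Proof of Theorem \ref{main}(3).} By Schur's lemma, each $M_j$
acts as a scalar on the spherical harmonics of degree $\ell$. The projection of
$\sum_i\cR(g_i)$ on that space thus has dimension at most $p$. For $d\ge3$, the
dimension of the space tends to infinity with $\ell$.
\EndProof

\begin{remark}
Let $\Omega=\{x_1^2+\dots+x_{d-1}^2+cx_d^2<1\}$ with $0<c\neq1$ and $d\ge4$.
Every representation of $O(d-1)$ on spherical harmonics occurs in
$L^2(\Omega)$, hence in some eigenspace. So $\sup_jr_j=\infty$, and no finite
suite satisfies the rank condition
$\mathrm{rank}\,(\langle g_i,\gamma\xi_{jl}\rangle)_{i,l}=r_j$ for all $j$. By
Theorem \ref{main}, the least size of a $\pO$-strategic suite is two, however
close $c$ is to $1$.
\end{remark}

\section{Strategic actuators when the width is not constant}\label{s3}

The first actuator will reach the target up to an error that is small in
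$H^{-4}$. The second will remove this error by means of the following operator.

\begin{lemma}\label{local}
There is a real differential operator $P$ on $\pO$ which is an isomorphism
$H^{s+4}\to H^s$ for all $s$, and such that $g\in\cR(g)$ and $Pg\in\cR(g)$ for
all smooth $g$.
\end{lemma}
\Proof In collar coordinates $(\rho,y)$, where $\rho$ is the distance to $\pO$,
we have $\Delta=\partial_\rho^2+m(\rho,y)\partial_\rho+\Delta_\rho$, with
$\Delta_0$ the Laplacian of $\pO$. For $k=i\kappa$, $\kappa\to+\infty$, seek
$U_g$ in the form $\sum_j\kappa^{-1-j}V_j(\kappa\rho,y)$. Expanding the
coefficients in $\rho=t/\kappa$ gives $V_0=e^{-t}g$. For $j\ge1$ it expresses
$(\partial_t^2-1)V_j$ through earlier terms, with $\partial_tV_j(0,y)=0$. There
is a unique solution of the form $e^{-t}$ times a polynomial in $t$, and
$V_j(0,\cdot)=P_jg$ for a real differential operator $P_j$ of order at most
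$j$.

Terms of order exactly $j$ come only from $\Delta_0$. They are therefore the
same as for $\partial_\rho^2+\Delta_0$, for which the series is
$(1-\kappa^{-2}\Delta_0)^{-1/2}$. Thus $P_0=I$, and $P_4$ has principal part
$\frac38\Delta_0^2$. Truncate the series at a high order and cut it off in
$\rho$. The energy estimate then gives
\[
\kappa M(i\kappa)g=\sum_{j\le4}\kappa^{-j}P_jg+O(\kappa^{-5})
\quad\mbox{in }H^{1/2}.
\]
Since $\cR(g)$ is closed, \eqref{ntd} and induction on $j$ give
$P_jg\in\cR(g)$. By G{\aa}rding's inequality we can take $P=P_4+cI$ with $c$
large.
\EndProof

\begin{lemma}\label{damped}
For $k=\tau+i\sigma$ with $\tau\ge\sigma\ge1$, and smooth $h$,
\[
\|U_h\|_{L^2(\Omega)}\le C\tau^{-1}\sigma^{-1/2}\|h\|_2,\qquad
\|kM(k)h-ih\|_{-2}\le C\sigma^{-1}\|h\|_2 .
\]
\end{lemma}
\Proof Let $W=(i/k)\chi(\rho)e^{ik\rho}h(y)$, where $\chi$ is a cutoff in the
collar equal to $1$ near $\rho=0$. Then $\partial_\nu W=h$, $k\gamma W=ih$ and
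\[
\tau\|W\|_{L^2(\Omega)}+\|(\Delta+k^2)W\|_{L^2(\Omega)}
\le C\sigma^{-1/2}\|h\|_2 .
\]
The Neumann resolvent at $k^2$ has norm at most $(2\tau\sigma)^{-1}$, which
gives the first estimate. The second follows from the first and Green's formula
$\langle\gamma(U_h-W),f\rangle=\int_\Omega U_f(\Delta+k^2)W$.
\EndProof

A compact analytic hypersurface contains no segment. So for each $\theta$ in
the unit sphere $\Sp$ there is a unique $x(\theta)\in\pO$ with normal $\theta$.
Let $H(\theta)=\theta\cdot x(\theta)$ be the support function,
$w(\theta)=H(\theta)+H(-\theta)$ the width, and $K$ the Gauss curvature. The
function $w$ is $C^1$, and its gradient is the component of
$x(\theta)-x(-\theta)$ orthogonal to $\theta$. Put
\[
\Sigma=\{x(\theta):\ K(x(\theta))>0,\ K(x(-\theta))>0,\
\nabla w(\theta)\neq0\}.
\]

\begin{lemma}\label{geometry}
If $w$ is not constant, $\Sigma$ is open and has full measure in $\pO$.
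\end{lemma}
\Proof Openness is clear. By convexity, the normal line at $y$ meets $\pO$
transversally at one further point $y'$, which is therefore analytic in $y$.
The condition $\nabla w(\nu(y))=0$ means $\nu(y')=-\nu(y)$. It defines a proper
analytic subset of $\pO$, hence a null set. The set $Z=\{K=0\}$ is null for the
same reason, and so $\nu(Z)$ is null. As $\nu$ is a local diffeomorphism off
$Z$, the set of $y$ with $-\nu(y)\in\nu(Z)$ is null too.
\EndProof

We shall use the following exact solutions of $(\Delta+k^2)U=0$:
\begin{equation}\label{herglotz}
U_k[a](x)=\Big(\frac{ik}{2\pi}\Big)^{\frac{d-1}2}
\int_{\Sp}e^{ik(\theta\cdot x-H(\theta))}a(\theta)\,d\theta .
\end{equation}
They travel along the normal lines of $\pO$. If such a line is oblique at its
far end, a rapidly oscillating source there produces a smooth trace at the near
end. The next lemma makes this precise.

\begin{lemma}\label{beam}
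Let $v\in C_c^\infty(\Sigma)$, fix $\sigma\ge1$, and let $k=\tau+i\sigma$ with
$\tau\to+\infty$. There are smooth functions $\delta_k$, tending weakly to $0$
in $L^2(\pO)$, such that $kM(k)\delta_k$ and $kM(k)\overline{\delta_k}$ are
bounded in $H^{-2}$ and
\[
\limsup_{\tau\to\infty}\|kM(k)\delta_k+2iv\|_{-4}\le C\sigma^{-1}\|v\|_2 ,
\]
where $C$ depends only on $\Omega$.
\end{lemma}
\Proof Define $a$ by $v=K^{1/2}\,a\circ\nu$, and put $U=U_k[a]$ and
$n_k=(ik)^{-1}\partial_\nu U$.

We first bound these functions. An oscillatory integral operator in $d-1$
variables, with smooth compactly supported amplitude and invertible mixed
Hessian, has $L^2$ norm $O(\tau^{-(d-1)/2})$ \cite[Ch.~IX, \S1.1]{Stein}. For
\eqref{herglotz} restricted to a hypersurface, the mixed Hessian is invertible
where $\theta$ is transversal to the hypersurface. A partition of unity in
$\theta$ and slicing by hyperplanes show that $U$ is bounded in $L^2(\Omega)$.
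For $y\in\pO$, the phase is stationary in $\theta$ only if $y$ lies on the
normal line at $x(\theta)$, and then $\theta$ is transversal to $\pO$ at $y$.
Elsewhere we integrate by parts. Hence $\gamma U$ and $n_k$ are bounded in
$L^2(\pO)$.

Next, pair either function with a smooth $f$ and apply stationary phase in $y$.
The point $x(\theta)$ contributes
$\int_{\Sp}a(\theta)(K^{-1/2}f)(x(\theta))\,d\theta=\langle v,f\rangle$ in the
limit. The contribution of $x(-\theta)$ carries the factor $e^{-ikw(\theta)}$,
and its integral in $\theta$ tends to $0$ because $\nabla w\ne0$. Thus
$\gamma U$ and $n_k$ both tend weakly to $v$.

Put $\delta_k=n_k-v$. Then $kM(k)\delta_k=-i\gamma U-kM(k)v$, and the claims
about this function follow from Lemma \ref{damped}. Finally, Green's formula
and the same lemma give, for fixed $\sigma$,
\[
\langle M(k)\partial_\nu\overline U,f\rangle
=\langle\gamma\overline U,f\rangle
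+(k^2-\bar k^2)\int_\Omega U_f\overline U=O(\|f\|_2).
\]
So $kM(k)\overline{\delta_k}$ is bounded in $H^{-2}$ as well.
\EndProof

\begin{proposition}\label{weak}
If $w$ is not constant, then $\cR(g)$ is dense in $H^{-4}$ for a dense set of
$g\in X$.
\end{proposition}
\Proof Let $\mathcal T$ consist of all $v\in H^{-4}$ such that, for each
$\eta>0$, the open set $\{g\in X:\mathrm{dist}_{H^{-4}}(v,\cR(g))<\eta\}$ is
dense. It is a closed linear subspace, since two dense open sets have a dense
intersection. By Baire's theorem it suffices to show $\mathcal T=H^{-4}$.

Suppose that real functions $\phi_k$ tend weakly to $0$ in $X$ and that
$kM(k)\phi_k\to\psi$ in $H^{-4}$, along a sequence $k=\tau+i\sigma$ with
$\tau\to\infty$ and $\sigma\ge1$ fixed. We claim that $\psi\in\mathcal T$. Take
a smooth $g\in X$ and $t,\eta>0$. By Lemma \ref{damped}, a subsequence of
$kM(k)g$ converges in $H^{-4}$ to some $\psi_0$. By \eqref{ntd} there is a
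finite combination $S$ of the $M_j$ with $\|Sg-\psi_0\|_{-4}<t\eta$. Since
$S\phi_k\to0$,
\[
\cR(g+t\phi_k)\ni t^{-1}(kM(k)-S)(g+t\phi_k)\longrightarrow
\psi+t^{-1}(\psi_0-Sg).
\]
The limit is within $\eta$ of $\psi$, and $\|t\phi_k\|_0=O(t)$. This proves the
claim.

Apply the claim, along a subsequence, to the real and imaginary parts of the
functions $\delta_k$ of Lemma \ref{beam}. It follows that each
$v\in C_c^\infty(\Sigma)$ is within $C\sigma^{-1}\|v\|_2$ of $\mathcal T$.
Letting $\sigma\to\infty$ gives $v\in\mathcal T$. These functions are dense by
Lemma \ref{geometry}.
\EndProof

\begin{theorem}\label{nonconstant}
If $w$ is not constant, then \eqref{goal} holds.
\end{theorem}
\Proof Let $v$ and $g_2$ be real and smooth, and let $g_1$ be as in Proposition
\ref{weak}. Choose $t>0$ with $t\|Pg_2\|_{1/2}<\eta$. For a finite real
combination $S$ of the $M_j$, put $\phi=t^{-1}P^{-1}(v-Sg_1)$. This function is
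real and smooth, and by the choice of $g_1$ we can make $\|\phi\|_0$
arbitrarily small. We have
\[
Sg_1+tP(g_2+\phi)=v+tPg_2 .
\]
By Lemma \ref{local}, $(g_1,g_2+\phi)\in O(v,\eta)$.
\EndProof

\section{Strategic actuators when the width is constant}\label{s4}

Now let $w$ be constant. Then $x(-\theta)=x(\theta)-w\theta$, so $\Sigma$ is
empty. The domain lies in the ball of radius $w$ about $x(-\theta)$, and
therefore $K>0$. We identify $\pO$ with $\Sp$ by the diffeomorphism $\nu$. The
matrix $R=dx(\theta)$ is positive definite, with $\det R=1/K$. Put
\[
q=K^{1/2},\qquad Ja(\theta)=a(-\theta),\qquad \ve=(ik)^{-1},\qquad
\zeta=i^{d-1}e^{-ikw}.
\]

At the point $x(\nu)$, the phase in \eqref{herglotz} is
$\Phi(\theta)=\theta\cdot x(\nu)-H(\theta)$. Its only critical points are
$\pm\nu$. At $\nu$ its value is $0$ and its Hessian is $-R$. Moreover
$\Phi(-\theta)=-w-\Phi(\theta)$. Stationary phase \cite[\S7.7]{Hormander}
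therefore gives, in $C^\infty(\pO)$ as $\mathrm{Re}\,k\to+\infty$,
\begin{equation}\label{sp}
\begin{aligned}
\gamma U_k[a]&\sim\cD_\zeta a,&\qquad
\cD_\zeta&=\cD(\ve)+\zeta\cD(-\ve)J,\\
\ve\partial_\nu U_k[a]&\sim\cN_\zeta a,&
\cN_\zeta&=\cN(\ve)-\zeta\cN(-\ve)J .
\end{aligned}
\end{equation}
Here $\cD(\ve)=q+O(\ve)$ and $\cN(\ve)=q(I+\ve L+O(\ve^2))$ are formal series
of real differential operators, and $L$ has principal part
$\frac12\mathrm{tr}(R^{-1}\nabla^2)$.

These expansions also hold for $k=\tau+i\sigma$ with $\sigma$ fixed. Indeed,
put $e^{-\sigma\Phi}$ into the amplitude. The coefficients of the resulting
expansion in $1/\tau$ at $\theta=\nu$ are polynomials in $\sigma$, and they are
determined by the imaginary values of $\sigma$, for which $k$ is real.

We now treat $\zeta$ and $\ve$ as independent variables. With
$\Pi_\pm=\frac12(I\pm J)$,
\begin{equation}\label{inverse}
\cN_\zeta=q\big[I-\zeta J+\ve L(I+\zeta J)+O(\ve^2)\big],\qquad
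(I-\zeta J)^{-1}=\frac{\Pi_+}{1-\zeta}+\frac{\Pi_-}{1+\zeta}.
\end{equation}
So the formal series
$\cM_\zeta=\cD_\zeta\cN_\zeta^{-1}=\sum_j\ve^jA_j(\zeta)$ is defined for
$\zeta\ne\pm1$, and each $A_j$ is rational in $\zeta$.

\begin{lemma}\label{lambda}
For smooth $g$, $j\ge0$ and $\zeta\neq\pm1$, we have $A_j(\zeta)g\in\cR(g)$.
The operator $\Lambda=\frac12q(L+JLJ)q^{-1}$ is a real symmetric elliptic
differential operator of second order, and $\Lambda^jg\in\cR(g)$.
\end{lemma}
\Proof Fix $|\zeta|>1$. The values of $k$ that give this $\zeta$ form an
arithmetic progression on a line $\mathrm{Im}\,k=\sigma>0$. On it, $M(k)$ has
norm $O(|k|)$ by \eqref{ntd}. Apply \eqref{sp} with $a$ a long truncation of
$\cN_\zeta^{-1}g$. This gives $\ve^{-1}M(k)g\sim\cM_\zeta g$ in $H^{1/2}$ along
the progression. By induction on $j$, $A_j(\zeta)g\in\cR(g)$ and $A_j(\zeta)$
is symmetric for $\langle\cdot,\cdot\rangle$. By rationality both statements
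extend to all $\zeta\ne\pm1$.

Invert $\cN_\zeta$ by a geometric series. By \eqref{inverse}, the only term of
$A_j$ with $j+1$ factors $(I-\zeta J)^{-1}$ is the one with $j$ factors $L$,
and the other terms have fewer. Hence
\[
\lim_{\zeta\to\pm1}(1\mp\zeta)^{j+1}A_j(\zeta)
=2(-2)^j\,q\,\Pi_\pm(L\Pi_\pm)^jq^{-1}.
\]
The sum of the two limits is $2(-2)^j\Lambda^j$. So $\Lambda$ is symmetric and
$\Lambda^jg\in\cR(g)$. The principal symbols of $L$ and $JLJ$ are definite and
have the same sign, so $\Lambda$ is elliptic.
\EndProof

\begin{theorem}\label{constant}
Let $w$ be constant. Suppose that $d=2$, or that $\dim\cR(h)=\infty$ for every
real smooth $h\neq0$. Then \eqref{goal} holds.
\end{theorem}
\Proof Let $v$ belong to a finite sum $E$ of real eigenspaces of $\Lambda$.
Such $v$ are dense among the real functions in $H^{1/2}$.

If $d=2$, then $\Lambda$ is an ordinary differential operator on a circle, so
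its eigenspaces have dimension at most two. Consider the pairs of finite
eigenfunction sums whose two projections span every eigenspace in $E$. They are
dense in $X\times X$. For such a pair, applying polynomials in $\Lambda$ shows
that $E\subset\cR(g_1)+\cR(g_2)$.

In the other case we may approximate $g_2$ and enlarge $E$ so that $g_2\in E$.
By compactness there is $n$ such that $M_0h,\dots,M_nh$ span a space of
dimension at least $\dim E$ for every unit vector $h\in E$. Let $G\subset X$ be
the sum of the ranges of $M_0,\dots,M_n$. The vectors of $G$ that are
orthogonal to $M_0h,\dots,M_nh$ for some unit $h\in E$ form a semialgebraic
set. Its dimension is at most $(\dim E-1)+(\dim G-\dim E)<\dim G$. After a
small perturbation, the projection of $g_1$ on $G$ avoids this set. Then no
nonzero $h\in E$ is orthogonal to all the $M_jg_1$.

Hence there is a finite real combination $S$ of the $M_j$ with
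$v-Sg_1\perp E$. This difference is smooth, so some finite eigenfunction sum
$f\perp E$ satisfies $\|v-Sg_1-f\|_{1/2}<\eta$. Choose a polynomial $\varphi$
with $\varphi(\Lambda)E=0$ and $\varphi(\Lambda)f=f$. For every $t>0$,
\[
f=t^{-1}\varphi(\Lambda)(g_2+tf)\in\cR(g_2+tf).
\]
Thus $(g_1,g_2+tf)\in O(v,\eta)$, with $t$ as small as we like.
\EndProof

\section{The connection between finite dimensional responses and balls}
\label{s5}

\begin{theorem}\label{rigid}
Let $\Omega\subset\mathbf{R}^d$, $d\ge3$, be bounded and convex with real
analytic boundary. If $F=\cR(h)$ is finite dimensional for some real smooth
$h\ne0$, then $\Omega$ is a ball.
\end{theorem}

Suppose first that $w$ is not constant. In the setting of Lemma \ref{beam},
$kM(k)h$ is bounded in $F$ by Lemma \ref{damped}. Hence
$\langle kM(k)\delta_k,h\rangle=\langle\delta_k,kM(k)h\rangle\to0$. Letting
$\sigma\to\infty$ gives $\langle v,h\rangle=0$ for all
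$v\in C_c^\infty(\Sigma)$, so $h=0$, a contradiction.

From now on $w$ is therefore constant. We construct a chain of polynomials
whose Cauchy data span a finite dimensional space, and then show that only a
sphere admits such a chain.

\subsection{A chain of polynomials}

Adjoints are taken between $L^2(\Sp)$ and $L^2(\pO)$, each with its own surface
measure, and with the convention $\bar\ve=-\ve$.

\begin{lemma}\label{flux}
If $|\zeta|=1$ and $\zeta\ne\pm1$, then
$\cN_\zeta^*(\zeta\partial_\zeta\cM_\zeta)\cN_\zeta=-2I$ as formal series.
\end{lemma}
\Proof Write $\cD_\zeta=\cD_++\zeta\cD_-$ and $\cN_\zeta=\cN_++\zeta\cN_-$. For
signs $s,t$ put $B_{st}=\cD_s^*\cN_t+\cN_s^*\cD_t$. Green's formula in
$\Omega$, for $U_k[a]$ and $\overline{U_k[a']}$ with $k$ real, gives
\[
\cD_\zeta^*\cN_\zeta+\cN_\zeta^*\cD_\zeta=0\qquad(|\zeta|=1).
\]
Hence $\cN_\zeta^*\cM_\zeta=-\cD_\zeta^*$. Comparing powers of $\zeta$, we also
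get $B_{+-}=0$ and $B_{--}=-B_{++}$. Differentiating
$\cM_\zeta\cN_\zeta=\cD_\zeta$ now gives
\[
\cN_\zeta^*(\zeta\partial_\zeta\cM_\zeta)\cN_\zeta
=\zeta(\cN_\zeta^*\cD_-+\cD_\zeta^*\cN_-)=-B_{++}.
\]

It remains to show that $B_{++}=2I$. At the point $x(\nu)+r\nu$, $r\ge0$, the
phase in \eqref{herglotz} is $\Phi(\theta)+r\theta\cdot\nu$. It has a critical
point at $\nu$ with Hessian $-(R+rI)$. The contribution of this point is a
series $V[a]=e^{ikr}\sum_j\ve^ja_j(\nu,r)$. It solves the Helmholtz equation to
all orders, because locally it is the expansion of the exact solution obtained
by cutting off $a$ near $\nu$. By Green's formula, each coefficient of the flux
\[
\ve\int\big(\overline{V[a']}\,\partial_rV[a]
-V[a]\,\partial_r\overline{V[a']}\big)\det(R+rI)\,d\nu
\]
through the parallel surface is independent of $r$. At $r=0$ the flux is
$(B_{++}a,a')_{L^2(\Sp)}$.

For large $r$, apply stationary phase with large parameter $kr$ and phase
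$\theta\cdot\nu+\Phi/r$, which is smooth in $1/r$. This gives
$a_0=\det(R+rI)^{-1/2}a$ and $a_j=O(r^{-(d-1)/2-j})$. The same holds for
$\ve\partial_rV[a]$, where the amplitude is multiplied by $\theta\cdot\nu$. So
the coefficient of $\ve^j$ in the flux is $O(r^{-j})$, and it vanishes for
$j\ge1$. For $j=0$ it equals $2(a,a')_{L^2(\Sp)}$.
\EndProof

The next lemma turns an asymptotic identity into an exact one.

\begin{lemma}\label{quasi}
Let $G(k)$ be a finite sum of integrals $\int_Ye^{ik\psi}a$, where each $Y$ is
a compact analytic submanifold of a Euclidean space and $\psi,a$ are
real-valued and analytic. If $G(k)=O(|k|^{-n})$ for every $n$ as
$k\to\pm\infty$, then $G=0$.
\end{lemma}
\Proof The function $G$ is the Fourier transform of a compactly supported
measure $\mu$, and the decay makes $m(t)=\mu((-\infty,t])$ smooth. Now $m(t)$
is a sum of integrals $\int_{\{\psi\le t\}}a$. By \cite[Theorem 1.3]{CM}, a
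parameter integral of a globally subanalytic function is a finite sum of
products of globally subanalytic functions and their logarithms. By Puiseux
expansion, immediately to the right of any $t_0$ we therefore have
\[
m(t)=\sum_{l=0}^{l_0}m_l\big((t-t_0)^{1/e}\big)\log^l(t-t_0),
\]
with $e$ a positive integer and the $m_l$ meromorphic at $0$. If $\mu\ne0$,
take $t_0=\min\mathrm{supp}\,\mu$. Then $m$ vanishes to infinite order at
$t_0$, so every $m_l$ is zero. This contradicts $t_0\in\mathrm{supp}\,\mu$.
\EndProof

Put $s=x_1^2+\dots+x_d^2$, and let $\cP_n$ be the space of polynomials of
degree at most $n$ in the $d+1$ quantities $x_1,\dots,x_d,s$.

\begin{lemma}\label{chain}
There are $f_n\in\cP_n$, $n\ge0$, not all zero, such that
\[
\Delta f_0=0,\qquad\Delta f_{n+1}=-f_n,\qquad\gamma f_n\in F,\qquad
\partial_\nu f_n\in\mathbf{C}h .
\]
\end{lemma}
\Proof Choose a basis $\phi_1,\dots,\phi_m$ of $F$ among the $M_jh$. These
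functions are analytic by boundary regularity \cite[Ch.~8]{LM}. So is $h$,
since $h\in F$ by Lemma \ref{local}. For $k>0$ let
$T_ka=\ve\partial_\nu U_k[a]$. Then $T_kT_k^*=(k/2\pi)^{d-1}C_k$, where
\[
C_k\phi(y)=\int_{\Sp}\int_{\pO}(\theta\cdot\nu(y))(\theta\cdot\nu(y'))
e^{ik\theta\cdot(y-y')}\phi(y')\,dy'\,d\theta .
\]
The operator $C_k$ is entire and even in $k$, and real for real $k$. Stationary
phase in $y'$ gives an expansion of $T_k^*\phi$ in $C^\infty(\Sp)$, and by
duality this expansion is $\cN_\zeta^*\phi$. Thus
\begin{equation}\label{TT}
T_kT_k^*\phi\sim\cN_\zeta\cN_\zeta^*\phi\qquad(k\to+\infty).
\end{equation}

Let $G(k)$ be the Gram determinant of $h,C_k\phi_1,\dots,C_k\phi_m$ for
$\langle\cdot,\cdot\rangle$. Let $G_0(k)$ be the one with $h$ omitted. Fix
$|\zeta|=1$, $\zeta\ne\pm1$, and let $k\to+\infty$ through the values that give
this $\zeta$. The leading operator in \eqref{TT} is then invertible, so
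$G_0\not\equiv0$. By Lemma \ref{lambda}, the formal series
$\phi=-\frac12\zeta\partial_\zeta\cM_\zeta h$ has its coefficients in $F$. By
Lemma \ref{flux}, $\cN_\zeta\cN_\zeta^*\phi=h$. Truncating $\phi$, we see that
the distance from $h$ to $C_kF$ decays faster than any power along these $k$.
Hence so does $G(k)$.

By \eqref{TT}, $G(k)$ has an expansion in powers of $1/k$, valid for all large
real $k$, whose coefficients are Laurent polynomials in $\zeta$. They vanish at
every $\zeta\neq\pm1$ on the unit circle, hence identically. As $G$ is even,
Lemma \ref{quasi} gives $G=0$. By Cramer's rule there are even entire functions
$G_l$ with $G_0(k)h=\sum_{l=1}^mG_l(k)C_k\phi_l$. Define
\[
W_k(x)=\sum_{l=1}^mG_l(k)\int_{\pO}\phi_l(y')\,\partial_{\nu(y')}
\int_{\Sp}e^{ik\theta\cdot(x-y')}d\theta\,dy' .
\]
Then $(\Delta+k^2)W_k=0$ and $\partial_\nu W_k=k^2G_0(k)h\not\equiv0$. By
\eqref{ntd} and continuity, $\gamma W_k\in F$ for all $k$. The inner integral
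is a power series in $k^2|x-y'|^2$, and $|x-y'|^2\in\cP_1$. Hence
$W_k=\sum_nk^{2n}f_n$ with $f_n\in\cP_n$, and these $f_n$ have the stated
properties.
\EndProof

\subsection{The behaviour of the chain at infinity}

\noindent\textbf{Proof of Theorem \ref{rigid}, concluded.} Every complex
polynomial $f$ is uniquely a sum of terms $s^jY_{j\ell}$, with $Y_{j\ell}$
harmonic and homogeneous of degree $\ell$. We have
\begin{equation}\label{laplace}
\Delta(s^jY_{j\ell})=2j(2j+2\ell+d-2)s^{j-1}Y_{j\ell}.
\end{equation}
For $f\ne0$, let $\mathrm{wt}f$ be the largest $j+\ell$ that occurs. It is the
least $n$ with $f\in\cP_n$. Since $d\geq3$, the ring
$\mathcal A=\mathbf{C}[x]/(s)$ is an integral domain. The leading form
\[
[f]=\sum_{j+\ell=\mathrm{wt}f}Y_{j\ell}\,T^j\in\mathcal A[T]
\]
is nonzero and multiplicative. So $\mathrm{wt}$ is additive on products, and so
is the nonnegative integer $2\,\mathrm{wt}f-\deg f$.

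\smallskip
\emph{Step 1: the equation of $\pO$.} Let $f_{n_0}$ be the first nonzero
polynomial in Lemma \ref{chain}. From $n_0$ on, the degrees and the weights of
the $f_n$ increase strictly, and $\deg f_n\ge2(n-n_0)$. If $f$ is a nonzero
combination of these polynomials with highest index $n$, then $[f]$ is a
multiple of $[f_n]$ and $2\,\mathrm{wt}f-\deg f\le2n_0$.

Some such $f$ vanishes on $\pO$, because $\dim F<\infty$. As $\pO$ is a
connected analytic hypersurface, the polynomials vanishing on it form a prime
ideal of height one, say $(Q)$. For each $m$, the requirement that
$f,\Delta f,\dots,\Delta^{m-1}f$ have zero Cauchy data amounts to finitely many
linear conditions on the span of the $f_n$. It makes $f$ vanish to order $2m$
on $\pO$. Since $\nabla Q$ is not identically zero on $\pO$, we conclude that
\begin{equation}\label{divides}
\mbox{each $Q^m$ divides combinations $f\neq0$ with arbitrarily large highest
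index.}
\end{equation}
Hence $m(2\,\mathrm{wt}\,Q-\deg Q)\le2n_0$ for all $m$. So $\deg Q=2N$, where
$N=\mathrm{wt}\,Q$. After multiplication by a constant,
\begin{equation}\label{Q}
Q=s^N+\sum_{j<N}s^jQ_j(x),\qquad\deg Q_j\le N-j .
\end{equation}

\smallskip
\emph{Step 2: poles at infinity.} Let $V=\{Q=0\}\subset\mathbf{C}^d$, and let
$\widetilde V$ be the normalization of its projective closure. Fix a prime
divisor of $\widetilde V$ over the hyperplane at infinity, with uniformizer $t$
and residue field $\mathbf K$. Write
\[
x=t^{-e}(\hat x+O(t)),\qquad s=t^{-\beta e}(\hat s+O(t)),
\]
where $e\ge1$, $0\neq\hat x\in\mathbf K^d$ and $0\neq\hat s\in\mathbf K$. By
\eqref{Q}, $\beta\le1$. Also by \eqref{Q}, the part of $V$ at infinity is the
irreducible quadric $\{s=0\}$ of dimension $d-2$. Normalization is a finite
map, so the divisor maps onto this quadric. Therefore a homogeneous polynomial
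vanishes at $\hat x$ if and only if it is divisible by $s$. In particular, no
nonzero homogeneous harmonic polynomial vanishes at $\hat x$.

Suppose that $\beta>0$. For $n\ge n_0$, let $m_n$ be the largest value of
$\ell+\beta j$ among the terms $s^jY_{j\ell}$ of $f_n$, and put
\[
\pi_n(T)=\sum_{\ell+\beta j=m_n}Y_{j\ell}(\hat x)\,T^j\in\mathbf K[T].
\]
This polynomial is nonzero and has degree at most $n$. By \eqref{laplace},
$m_{n+1}\ge m_n+\beta$, so $m_n\to\infty$. The coefficients of $t^{-em_n}$ in
$f_n$ and in $x\cdot\nabla f_n$ are
\[
\pi_n(\hat s)\qquad\mbox{and}\qquad
m_n\pi_n(\hat s)+(2-\beta)\hat s\,\pi_n'(\hat s).
\]
By Lemma \ref{chain}, the $f_n$ and their first derivatives span a finite
dimensional space of functions on $\pO$, hence on $V$. Their pole orders are
therefore bounded. So there is $n_1$ such that, for $n\ge n_1$, $\hat s$ is a
root of $\pi_n$ of multiplicity $\mu_n\ge2$. For these $n$ the polynomial
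$\pi_{n+1}$ is not constant. Hence $m_{n+1}=m_n+\beta$, and \eqref{laplace}
gives
\begin{equation}\label{ode}
-\pi_n=4(1-\beta)T\pi_{n+1}''+(4m_{n+1}+2d-4\beta)\pi_{n+1}' .
\end{equation}
If $\beta<1$, then \eqref{ode} and $\hat s\ne0$ give $\mu_{n+1}=\mu_n+2$. This
contradicts $\mu_n\le n$. We have shown that, at every divisor at infinity,
\begin{equation}\label{dichotomy}
\beta\le0\quad\mbox{or}\quad\beta=1 .
\end{equation}

\smallskip
\emph{Step 3: the centre.} Suppose that $\beta=1$ at some divisor. Then
$\pi_n=[f_n](\hat x,T)$, and \eqref{ode} gives $\mu_{n+1}=\mu_n+1$. So, for
$n\ge n_1$, $\pi_n$ has at most $n_1$ roots other than $\hat s$, counted with
multiplicity. Using \eqref{divides} with $m>n_1$, we find that
$[Q](\hat x,T)=(T-\hat s)^N$.

The coefficient of $T^{N-1}$ in $[Q]$ is a linear form. Hence
$\hat s=2c\cdot\hat x$ for some $c\in\mathbf{C}^d$. The coefficients of
$[Q]-(T-2c\cdot x)^N$ are homogeneous and vanish at $\hat x$, so they are zero
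in $\mathcal A$. Thus
\[
Q-\big((x-c)\cdot(x-c)\big)^N\in\cP_{N-1}.
\]
Move the origin of $\mathbf{C}^d$ to $c$. This preserves $\Delta$, the spaces
$\cP_n$ and all the properties of the $f_n$ on $V$ used in Step 2. Now $s^N$
agrees on $V$ with an element of $\cP_{N-1}$, so $\beta<1$ at every divisor at
infinity. If no divisor had $\beta=1$, the same is true with $c=0$.

By \eqref{dichotomy}, $s$ now has no pole on the normal projective variety
$\widetilde V$, so it is constant. In the original coordinates,
$(x-c)\cdot(x-c)$ is constant on $\pO$. Taking imaginary parts shows that $c$
is real, since $\pO$ lies in no hyperplane. Hence $\pO$ is a sphere.
\EndProof

\noindent\textbf{Proof of Theorem \ref{main}(1).} It suffices to check
\eqref{goal}. If the width is not constant, this is Theorem \ref{nonconstant}.
If it is constant, Theorem \ref{constant} applies: either $d=2$, or $\Omega$ is
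not a ball and Theorem \ref{rigid} supplies the hypothesis.
\EndProof

\section{CONCLUSIONS}

On bounded convex analytic domains, the number of Neumann boundary actuators
needed for approximate control of the whole boundary is at most two, except on
balls in dimension $d\ge3$, where it is infinite. It equals two on every other
such domain that has a symmetry of order greater than two. The same pairs work
for all orders $\alpha\in(0,1]$ and all final times.

The pairs come from a category argument, which gives no bound on the control
energy and does not confine the profiles to a prescribed part of the boundary.
We have not determined exactly which domains admit a single $\pO$-strategic
actuator. We also leave open the domains that are not convex or not analytic.

\end{document}
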